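# A Sharp Threshold for $\alpha$-Stable Matchings: Existence, Efficiency and Complexity Change at $\alpha=\mu$

Claude

*Autonomous unpublished manuscript*

## Abstract

A matching is *$\alpha$-stable* if no group of agents can all gain more than a factor $1/\alpha$ by matching with each other. Valuations are *$\mu$-bounded* if prospective partners value their match within a factor $1/\mu$ of each other. We show that the line $\alpha=\mu$, which plays no role in the known stability–efficiency tradeoff for two-sided markets, is a sharp threshold.

For $\alpha\le\mu$, $\alpha$-stable matchings exist in all markets, including roommates and coalition markets. For roommates, we compute one in polynomial time with efficiency at least $\min(1,\frac1\alpha\cdot\frac{\mu}{\mu+1})$, which is best possible. For $\alpha>\mu$, existence is NP-complete to decide, and even given existence the best guarantee for roommates drops to exactly $\alpha\cdot\frac{\mu}{\mu+1}$.

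The same threshold governs the complexity of two-sided markets with $n$ agents. Finding an $\alpha$-stable matching takes near-linear communication if $\alpha\le\mu$, and $\Omega(n^2)$ bits otherwise. Unless $\mathrm P=\mathrm{NP}$, the optimal $\alpha$-stable matching admits an approximation scheme on every graph class excluding a fixed minor if and only if $\alpha\le\mu$. For valuations of polynomial range, a near-optimal $\alpha$-stable matching can be found in $O(\log^2 n)$ rounds of the randomized LOCAL model if $\alpha<\mu$, whereas finding any takes $\Omega(n)$ rounds if $\alpha\ge\mu$.

## 1 Introduction

Stability is the standard solution concept for matching markets, and its weaknesses are well known. Outside two-sided markets, stable matchings need not exist (Gale and Shapley, 1962). Even in two-sided markets, successive deviations can cycle (Knuth, 1997), a single newcomer can change everyone's partner, and finding a stable matching takes quadratic communication (Gonczarowski et al., 2019).

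If agents deviate only for a gain of more than a factor $1/\alpha$, some of these weaknesses should disappear. Anshelevich, Das and Naamad (2013) introduced this notion of *$\alpha$-stability* to study welfare. Fernandez Abad, Klumper and Schäfer (2026) determined its efficiency in two-sided markets with $\mu$-bounded valuations. In the worst case, the best $\alpha$-stable matching and an arbitrary one recover, respectively, the fractions

$$\min\Big(1,\ \frac1\alpha\cdot\frac{\mu}{\mu+1}\Big)\qquad\text{and}\qquad \alpha\cdot\frac{\mu}{\mu+1}$$

of the optimal social welfare. We call these the *upper curve* and the *lower curve*. Their algorithm for the upper curve uses deferred acceptance and therefore needs two sides.

In this work, we ask how far stability must be relaxed before the classical obstacles vanish, and whether the efficiency gain survives beyond two-sided markets.

Consider three agents on a cycle, each valuing its successor at $1$ and its predecessor at $\mu$. In any matched pair, one agent has value $\mu$ and could obtain $1$ with the agent left out. Hence an $\alpha$-stable matching exists exactly when $\alpha\le\mu$. We show that this inequality also decides a range of questions about two-sided markets, which contain no odd cycles at all.

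### 1.1 Our Contributions

The table summarizes our results for markets in which agents form pairs. The parameters $\alpha$ and $\mu$ are fixed. Below the first two rows, all negative results hold already for two-sided markets.

| | $\alpha\le\mu$ | $\alpha>\mu$ |
|---|---|---|
| Existence | always | NP-complete |
| Best efficiency guarantee, given existence | upper curve | lower curve |
| Sequences of deviations | terminate | can cycle |
| Best $\alpha$-stable welfare when an agent enters | never falls | can fall |
| Two-party communication | near-linear | $\Omega(n^2)$ |
| Optimal $\alpha$-stable matching, excluded minor | approximation scheme | none on $K_7$-minor-free graphs unless $\mathrm P=\mathrm{NP}$ |
| LOCAL rounds, polynomial range of valuations | $O(\log^2n)$ if $\alpha<\mu$ | $\Omega(n)$, also if $\alpha=\mu$ |

1. *Stability–Efficiency Tradeoff Beyond Two Sides:* We determine the tradeoff for roommates for all $\alpha$ and $\mu$ (Theorem 1). It follows the upper curve up to $\alpha=\mu$ and then jumps to the lower curve. The jump persists for larger coalitions, which model many-to-one markets with complementarities and peer effects (Theorem 2). There our bounds are exact above the threshold and within a factor $1/\mu$ below it.

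2. *Computing $\alpha$-Stable Matchings:* Our main tool is a repair lemma for pairs. If $\alpha\le\mu$, a matching with no blocking pair *among its matched agents* can be made $\alpha$-stable without losing welfare (Lemma 2). Optimizing over $\alpha$-stable matchings thereby becomes a packing problem. This yields centralized and distributed approximation schemes (Theorems 3 and 4).

3. *Hardness Above the Threshold:* Our lower bounds hold for every $\alpha>\mu$, however close to $\mu$ (Theorems 5–7). This is most delicate for communication, because a pair that only one member likes can protect that member from blocking. We overcome this with a staircase of slowly decreasing valuations.

### 1.2 Related Work

Our starting point is the tradeoff of Fernandez Abad et al. (2026), who ask about many-to-one markets and about approximating the optimal $\alpha$-stable matching. We reuse their charging argument and their basic example. Theorem 2 adapts their boosting of an optimal matching, which they trace to Colini-Baldeschi et al. (2024). The case $\mu=1$ goes back to Anshelevich, Das and Naamad (2013). Anshelevich, Bhardwaj and Hoefer (2013) bound the welfare of exactly stable matchings in general graphs under unequal reward sharing.

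A common ranking of coalitions is known to give existence and convergence (Farrell and Scotchmer, 1988; Abraham et al., 2008), and Proposition 1 is an easy application of this principle. Matchings that are stable among their matched agents were studied by Tan (1990). Our repair procedure resembles the insertion of agents in Roth and Vande Vate (1990); what we add is the preservation of welfare. Deligkas et al. (2017) prove hardness for symmetric valuations, and the formula gadget in Theorem 7 is in the spirit of theirs.

Segal (2007) and Gonczarowski et al. (2019) prove quadratic communication bounds for stable matching with ordinal preferences, the latter by reduction from set disjointness. Exact stability is known to be non-local, and fast distributed algorithms allow a small fraction of blocking pairs (Floréen et al., 2010; Chang and Chatterjee, 2026). Our distributed algorithm instead bounds the gain of *every* pair, and it also guarantees welfare.

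## 2 Preliminaries

**Markets.** A *$k$-market* has $n$ agents and a non-empty list $E$ of *coalitions*, each a set of between $2$ and $k$ agents. Each $i\in e$ has a valuation $v_i(e)>0$. A $2$-market is a *roommates market*, which we identify with its graph. It is *two-sided* if this graph is bipartite.

We fix rational $\alpha,\mu\in(0,1]$. All markets are *$\mu$-bounded*, meaning that $v_i(e)\ge\mu v_j(e)$ for all $i,j\in e$. Write
$$W(e)=\sum_{i\in e}v_i(e),\qquad m(e)=\max_{i\in e}v_i(e),$$
$$B=1+\frac{k-1}{\mu},\qquad K=\alpha B,\qquad D=1+(k-1)\mu.$$
We call $W(e)$ the *weight* of $e$. By $\mu$-boundedness,
$$W(e)\le B\,v_i(e)\qquad\text{for all } i\in e. \tag{1}$$

**$\alpha$-Stable Matchings.** A *matching* $M$ is a set of disjoint coalitions. The *value* $v_i(M)$ of agent $i$ is its valuation of its coalition, or $0$ if $i$ is unmatched (*lonely*). An agent $i\in e$ *covers* $e$ if $v_i(M)\ge\alpha v_i(e)$. A coalition *blocks* $M$ if none of its members covers it.

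**Definition 1.** A matching is *$\alpha$-stable* if no coalition blocks it. It is *internally $\alpha$-stable* if every blocking coalition contains a lonely agent.

Every subset of an $\alpha$-stable matching is internally $\alpha$-stable.

**Benchmarks.** Let $SW(M)=\sum_{e\in M}W(e)$. We write $\mathrm{OPT}$ for its maximum over all matchings and $\mathrm{OPT}_\alpha$ for its maximum over $\alpha$-stable matchings. Let $\gamma_k$ be the infimum of $\mathrm{OPT}_\alpha/\mathrm{OPT}$ over all $k$-markets that have an $\alpha$-stable matching.

**Outbidding.** We write $e\succ f$ if some $i\in e\cap f$ has $v_i(f)<\alpha v_i(e)$.

**Lemma 1.** *If $e\succ f$, then $m(e)>\frac\mu\alpha m(f)$. If both are pairs, then also $W(e)>\frac\mu\alpha W(f)$.*

*Proof.* We have $\mu\, m(f)\le v_i(f)<\alpha v_i(e)\le\alpha\, m(e)$. For pairs,
$$\mu W(f)\le(1+\mu)v_i(f)<\alpha(1+\mu)v_i(e)\le\alpha W(e).\qquad\square$$

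## 3 Stability–Efficiency Tradeoff

We first settle existence and bound the efficiency from above. A *deviation* adds a blocking coalition to the matching and removes the coalitions that meet it.

**Proposition 1.** *If $\alpha\le\mu$, every sequence of deviations is finite, so every market has an $\alpha$-stable matching. If $\alpha>\mu$, some roommates market has none, and deviations can cycle in a two-sided market.*

*Proof.* Let $\alpha\le\mu$. By Lemma 1, each deviation lexicographically increases the list of numbers $m(e)$, $e\in M$, sorted in decreasing order.

Let $\alpha>\mu$. Place agents on a cycle, each valuing its successor at $1$ and its predecessor at $\mu$. A matching that consists of one pair is blocked by the next pair on the cycle. Cycles of length three and four give the two claims. $\square$

**Proposition 2.** *If $\alpha\le\mu$, then $\gamma_k\le\min(1,\,1/K,\,D/K^2)$.*

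*Proof.* In both examples we take $a<\alpha$ and let $a\to\alpha$.

Let $e$ have $k$ members, who all value it at $1$. Each $i\in e$ has a second coalition, which $i$ values at $a$ and whose $k-1$ other members are new agents valuing it at $a/\mu$. Every matching without $e$ is blocked by $e$. Thus $\mathrm{OPT}_\alpha=k$, while $\mathrm{OPT}\ge kaB$.

For the last bound, take the following coalitions, where $t=1,\dots,k-1$.

- $e$ consists of $j$, with valuation $1$, and all agents $l_t$, with valuation $\mu$.
- $e'$ consists of $j$, with valuation $a$, and all agents $i_t$, with valuation $a/\mu$.
- $f_t$ consists of $i_t$, with valuation $a^2/\mu$, and of $l_t$ and $k-2$ new agents, with valuation $a^2/\mu^2$.
- $g$ consists of $j$, with valuation $a^2$, and $k-1$ new agents, with valuation $a^2/\mu$.

Each of $e$ and $e'$ meets every other coalition. A matching containing neither is blocked by $e'$, and $\{e'\}$ is blocked by $e$. Hence $\mathrm{OPT}_\alpha=W(e)=D$. The coalitions $g,f_1,\dots,f_{k-1}$ form a matching of welfare $(aB)^2$. $\square$

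For $\alpha>\mu$, the unstable triangle can tie down any agent at negligible cost. To *anchor* an agent $z$, add a copy of the triangle with valuations scaled by $\varepsilon>0$. Join $z$ to one triangle agent $u$ by a pair that both value at $\varepsilon$.

Every $\alpha$-stable matching contains $\{z,u\}$, since otherwise a triangle pair blocks. Conversely, if $\{z,u\}$ and the opposite triangle pair are matched, then $u$ covers the other two triangle pairs.

**Proposition 3.** *If $\alpha>\mu$, then $\gamma_k=\alpha/B$.*

*Proof.* Let $M$ be $\alpha$-stable. Every coalition $f$ of an optimal matching is covered by some member $i$, and $v_i(M)\ge\alpha W(f)/B$ by (1). These members are distinct, so $SW(M)\ge\frac\alpha B\mathrm{OPT}$.

For tightness, take the first example of Proposition 2 with $a=1/\alpha$. Anchor one new agent in each of the $k$ outer coalitions. No $\alpha$-stable matching contains an outer coalition, so $\mathrm{OPT}_\alpha\le k+4k\varepsilon$, while $\mathrm{OPT}\ge kB/\alpha$. An $\alpha$-stable matching exists: take $e$ and the two pairs of each anchor. Indeed, the members of $e$ cover the outer coalitions. Let $\varepsilon\to0$. $\square$

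## 4 Computing $\alpha$-Stable Matchings

### 4.1 Optimal Efficiency for Roommates

A deviation can lose welfare, because it may remove two pairs. The next lemma shows how to proceed so that this never happens.

**Lemma 2 (Repair).** *Let $\alpha\le\mu$. Given an internally $\alpha$-stable matching $M$ in a roommates market, one can compute in polynomial time an $\alpha$-stable matching of welfare at least $SW(M)$.*

*Proof.* While some pair blocks, let a blocking pair $e$ of maximum weight deviate.

We claim that this preserves internal $\alpha$-stability. Suppose that $g$ blocks the new matching and that both members of $g$ are matched in it. A deviation lowers only the values of agents who become lonely, so $g$ also blocked the old matching. Hence $W(g)\le W(e)$, and some $i\in g$ was lonely. Since $i$ is now matched, $i\in e$. As $i$ does not cover $g$, we have $g\succ e$. Lemma 1 gives $W(g)>W(e)$, a contradiction.

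Consequently, every deviating pair contains a lonely agent. It therefore removes at most one pair, which is strictly lighter by Lemma 1. So welfare increases in every step.

Rank the pairs from $1$ to $|E|$ by increasing weight. The sum of the ranks in the matching also increases in every step, so there are at most $n|E|$ steps. $\square$

**Corollary 1.** *Let $\alpha\le\mu$. In a roommates market, $\mathrm{OPT}_\alpha$ is the maximum welfare of an internally $\alpha$-stable matching. In particular, adding agents never decreases $\mathrm{OPT}_\alpha$.*

The second claim holds because an $\alpha$-stable matching of the smaller market is internally $\alpha$-stable in the larger one.

**Block-and-Repair Algorithm.** Given a roommates market:

1. Compute a maximum-weight matching $M^*$.
2. Scan the pairs that block $M^*$ by decreasing weight, and greedily select a matching $Y$ among them.
3. Let $M_0$ consist of $Y$ and all pairs of $M^*$ that meet no pair of $Y$.
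4. Apply Lemma 2 to $M_0$.

**Theorem 1.** *For roommates markets,*
$$\gamma_2=\begin{cases}\min\big(1,\ \frac1\alpha\cdot\frac{\mu}{\mu+1}\big)&\text{if }\alpha\le\mu,\\[3pt] \alpha\cdot\frac{\mu}{\mu+1}&\text{if }\alpha>\mu.\end{cases}$$
*For $\alpha\le\mu$, Block-and-Repair computes in polynomial time an $\alpha$-stable matching of welfare at least $\gamma_2\,\mathrm{OPT}$.*

*Proof.* By Propositions 2 and 3, it remains to analyze the algorithm for $\alpha\le\mu$.

We first show that $M_0$ is internally $\alpha$-stable. Every agent matched in $M_0$ has at least the value it has in $M^*$. Hence a blocking pair $g$ of two such agents also blocks $M^*$. As $g\notin Y$, it meets some $e\in Y$ with $W(e)\ge W(g)$. By Lemma 1, their common agent covers $g$, a contradiction.

Next, every $f\in M^*\setminus M_0$ shares an agent $i$ with some $e\in Y$. Since $e$ blocks $M^*$, inequality (1) gives
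$$W(f)\le Bv_i(f)<Kv_i(e).$$
Different pairs $f$ use different agents $i$. Therefore
$$\mathrm{OPT}\le SW(M^*\cap M_0)+K\cdot SW(Y)\le\max(1,K)\,SW(M_0).$$
Here $K=\alpha(\mu+1)/\mu$, and Lemma 2 completes the proof. $\square$

### 4.2 Larger Coalitions

**Theorem 2.** *Let $\alpha\le\mu$. If $K\le1$, then $\gamma_k=1$. Otherwise,*
$$\frac Dk\cdot\frac1K\ \le\ \gamma_k\ \le\ \min\Big(1,\frac DK\Big)\cdot\frac1K .$$

*Proof.* Let $M^*$ be an optimal matching. If $e$ blocks $M^*$, then by (1) the coalitions of $M^*$ that meet $e$ have total weight less than $KW(e)$. For $K\le1$ this contradicts optimality.

Let $K>1$. The upper bound is Proposition 2. For the lower bound, define scores
$$s(f)=\tfrac1\alpha\min_{i\in f}v_i(f)\quad(f\in M^*),\qquad s(e)=m(e)\quad(e\notin M^*).$$
Since $\alpha\le\mu$, we have $\alpha s(g)\le v_i(g)\le s(g)$ for every coalition $g$ and every $i\in g$. Select a matching $M$ greedily by decreasing score.

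Each unselected coalition $g$ shares an agent $i$ with a selected $e$ such that $s(e)\ge s(g)$. Then $v_i(e)\ge\alpha s(e)\ge\alpha v_i(g)$, so $M$ is $\alpha$-stable.

If moreover $g\in M^*$, then $e\notin M^*$, and (1) gives $W(g)\le Ks(g)\le K\,m(e)$. Charge $g$ to $e$. A coalition $e$ of size $p$ receives at most $p$ charges, and their total is at most
$$pK\,m(e)\le\frac{pK}{1+(p-1)\mu}\,W(e)\le\frac{kK}{D}\,W(e).$$
Coalitions of $M\cap M^*$ receive no charge, and $kK/D\ge1$. Hence $\mathrm{OPT}\le\frac{kK}{D}SW(M)$. $\square$

Since $D/k\ge\mu$, the two bounds differ by a factor of at most $1/\mu$. At $\alpha=\mu$ they differ only by the factor $k/(k-1+\mu)$, and $\gamma_k\ge1/B$. Just above $\mu$, Proposition 3 gives $\gamma_k\approx\mu/B$. So the tradeoff is discontinuous for every $k$ and every $\mu<1$.

### 4.3 Approximation Schemes

Corollary 1 lets us discard some agents, solve the remaining market, and then put them back.

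**Theorem 3.** *Let $\alpha\le\mu$, and fix a graph $H$ and $\varepsilon>0$. In $H$-minor-free roommates markets, an $\alpha$-stable matching of welfare at least $(1-\varepsilon)\mathrm{OPT}_\alpha$ can be computed in polynomial time.*

*Proof.* Let $p=\lceil2/\varepsilon\rceil$. By Demaine et al. (2005), the vertices of an $H$-minor-free graph $G$ can be partitioned in polynomial time into $V_1,\dots,V_p$ so that each $G-V_t$ has treewidth $O_H(p)$.

An optimal $\alpha$-stable matching of $G-V_t$ can be found by dynamic programming over a tree decomposition. Indeed, give each agent a variable naming its partner, if any. Consistency and the absence of blocking are constraints on adjacent variables, and welfare is a sum over the variables.

Take the best of these $p$ matchings. It is internally $\alpha$-stable in $G$, so we can apply Lemma 2 to it.

Let $M$ be an optimal $\alpha$-stable matching of $G$. For some $t$, the pairs of $M$ that meet $V_t$ have weight at most $\frac2pSW(M)$. The other pairs form an internally $\alpha$-stable matching of $G-V_t$. By Corollary 1, $\mathrm{OPT}_\alpha(G-V_t)\ge(1-\varepsilon)SW(M)$. $\square$

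In the *LOCAL model*, agents exchange messages of arbitrary size with their neighbors in synchronous rounds, and local computation is unrestricted. We assume that they know $n$ and an interval $[W_0,\Delta W_0]$ containing all pair weights.

A repair can travel arbitrarily far, so we cannot run Lemma 2 on the whole market. Instead we identify parts of the market whose solutions are final. Call $F\subseteq E$ *closed* if $f\in F$ and $e\succ f$ imply $e\in F$.

**Lemma 3.** *Let $F$ be closed, and let $M_1$ be $\alpha$-stable in the market with coalitions $F$. Let $M_2$ be $\alpha$-stable in the market induced by the agents who are lonely under $M_1$. Then $M_1\cup M_2$ is $\alpha$-stable.*

*Proof.* A coalition in $F$ is covered by an agent matched in $M_1$. If $e\notin F$ meets some $f\in M_1$, then $e\not\succ f$, so a common agent covers $e$. Every other coalition is covered under $M_2$. $\square$

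**Theorem 4.** *Let $\alpha<\mu$, $\varepsilon\in(0,1)$ and $C=1+\lfloor\log_{\mu/\alpha}\Delta\rfloor$. For roommates markets there is a randomized LOCAL algorithm with $O\big(\frac C\varepsilon\log\frac n\varepsilon\big)$ rounds whose output is $\alpha$-stable with probability at least $1-1/n$ and has expected welfare at least $(1-\varepsilon)\mathrm{OPT}_\alpha$. With polynomial local computation, the same holds with expected welfare at least $(1-\varepsilon)\gamma_2\mathrm{OPT}$.*

*Proof.* Define the *class* of a pair $e$ as $\lfloor\log_{\mu/\alpha}(W(e)/W_0)\rfloor\in\{0,\dots,C-1\}$. By Lemma 1, if $e\succ f$ then $e$ has a strictly higher class than $f$.

*Clustering.* We use the exponential shifts of Miller, Peng and Xu (2013). Each agent $u$ draws an exponential random variable $\delta_u$ of rate $\lambda=\varepsilon/(16C)$, truncated at $T=\lambda^{-1}\ln(4n/\varepsilon)$. Agent $i$ compares the numbers $\delta_u-\mathrm{dist}(u,i)$. If the largest exceeds all others by more than $4C$, then $i$ joins the cluster of the corresponding center $u$.

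Only agents within distance $T+4C$ affect this decision. Each cluster lies within distance $T$ of its center. By the triangle inequality, clustered agents at distance at most $2C$ belong to the same cluster.

Without truncation, memorylessness bounds the probability of a lead of at most $4C$ by $4C\lambda=\varepsilon/4$. Some variable is truncated with probability at most $\varepsilon/4$. Hence each agent is clustered with probability at least $1-\varepsilon/2$, and each pair lies inside a cluster with probability at least $1-\varepsilon$.

*Solving the clusters.* For a cluster $X$, let $F_X$ be the smallest closed set containing all pairs inside $X$. Classes increase along $\succ$, so all agents of $F_X$ are within distance $C-1$ of $X$. Thus different sets $F_X$ have no agent in common.

Each center collects $F_X$ and computes an optimal $\alpha$-stable matching of it. Let $M_1$ be the union of these matchings. It is $\alpha$-stable for the closed set $\bigcup_XF_X$.

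*Completing the matching.* On the remaining agents, process the classes in decreasing order, adding a maximal matching of the available pairs in each. One class takes $O(\log n)$ rounds and fails with probability at most $n^{-3}$ (Israeli and Itai, 1986). At most $n^2$ classes are non-empty.

If no class fails, every pair of the remaining market meets a selected pair of at least its own class, and is therefore covered. By Lemma 3, the output is $\alpha$-stable.

*Welfare.* Let $M$ be an optimal $\alpha$-stable matching. Its pairs inside $X$ are internally $\alpha$-stable in $F_X$. By Corollary 1, $SW(M_1)$ is at least the weight of the pairs of $M$ that lie inside clusters. The expectation of this weight is at least $(1-\varepsilon)\mathrm{OPT}_\alpha$.

For the last claim, the centers run Block-and-Repair instead, and we compare with a maximum-weight matching. $\square$

## 5 Hardness Above the Threshold

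### 5.1 Communication

In a two-sided market, let Alice know the valuations of one side and Bob those of the other. Both must output the same $\alpha$-stable matching.

We use the following theorem (Kalyanasundaram and Schnitger, 1992; Razborov, 1992). There is a constant $c_0\in(0,1]$ such that deciding whether Alice's set $S\subseteq[r]$ and Bob's set $T\subseteq[r]$ intersect, with error at most $1/3$, requires $c_0r$ bits for large $r$.

**Theorem 5.** *If $\alpha\le\mu$ and valuations have $b$ bits, an $\alpha$-stable matching can be found deterministically with $O(n(b+\log n))$ bits of communication. If $\alpha>\mu$, every randomized protocol with error at most $1/3$ needs $\Omega(n^2)$ bits, even if all valuations come from a finite set depending only on $\alpha$ and $\mu$.*

*Proof.* Let $\alpha\le\mu$. In each step, both parties announce their largest valuation of a pair of two lonely agents, together with that pair. The pair with the larger announcement is matched. This selects pairs greedily by $m(e)$, so the result is $\alpha$-stable by Lemma 1.

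Now let $\alpha>\mu$.

*The staircase market.* Fix a rational $q\in(\mu/\alpha,1)$, and let $h$ be the number of integers $s\ge0$ with $q^s\ge\alpha$. Alice's side $J$ has $(h+1)N$ agents. Bob's side consists of groups $X_0,\dots,X_{2h+1}$ of $N$ agents each, so $n=3(h+1)N$. All pairs between the two sides are present.

Each member of a pair in $J\times X_s$ values it either at $q^s$ (*high*) or at $\mu q^s$ (*low*). Every such choice is $\mu$-bounded. Call a pair *mutual* if both of its valuations are high.

*Claim.* For every matching without a mutual pair, there are an index $s$ and sets $P\subseteq J$ and $Q\subseteq X_s$, each of size at least $N/2$, whose agents all have value less than $\alpha q^s$.

To prove the claim, call $x\in X_s$ *content* if its value is $q^s$. Otherwise its value is at most $\mu q^s<\alpha q^s$. At most $|J|$ agents are content, which is half of Bob's side. So there is a first group $X_s$ in which at least $N/2$ agents are not content. Let $Q$ consist of these agents. We distinguish two cases.

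1. If $s\ge1$, then more than $N/2$ agents of $X_{s-1}$ are content. No matched pair is mutual, so their partners have value $\mu q^{s-1}<\alpha q^s$. Let $P$ consist of these partners.
2. If $s=0$, note that an agent of $J$ with value at least $\alpha$ must be matched into $X_0\cup\dots\cup X_{h-1}$. Hence at least $N$ agents of $J$ have value less than $\alpha$. Let $P$ consist of these.

This proves the claim. If the matching is also $\alpha$-stable, then $P\times Q$ contains no mutual pair, since such a pair would block.

*Embedding disjointness.* Put $\theta=c_0/2$ and $r=\lfloor\theta N^2/4\rfloor$. Give each pair an independent uniform label in $[r]$. A fixed rectangle $P\times Q$ with at least $N^2/4$ pairs avoids a fixed set of at least $\theta r$ labels with probability at most $e^{-\theta N^2/4}\le e^{-r}$.

There are at most $2^n$ rectangles and $2^r$ sets of labels, and $2^{n+r}e^{-r}<1$ for large $N$. We can therefore fix a labeling in which every such rectangle contains all but at most $\theta r$ labels.

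Given $S,T\subseteq[r]$, Alice makes her valuation of a pair high exactly when its label is in $S$. Bob does the same with $T$. A pair is then mutual exactly when its label is in $S\cap T$.

The parties run the protocol and exchange one bit per matched agent, after which both know the value of every agent. If a matched pair is mutual, they report an intersection. Otherwise they find $P$ and $Q$ as in the claim. Provided that the matching is $\alpha$-stable, no label occurring in $P\times Q$ lies in $S\cap T$. Alice sends her bits for the at most $\theta r$ other labels, and Bob announces the answer.

This decides disjointness with error at most $1/3$. Hence the protocol uses at least $c_0r-\theta r-n-1=\Omega(n^2)$ bits. Other values of $n$ are handled by adding isolated agents. $\square$

### 5.2 Locality and Entry

A *chain* is a path $u_0,\dots,u_\ell$ with pairs $e_t=\{u_{t-1},u_t\}$. Agent $u_t$ values $e_t$ at $c_t$ and agent $u_{t-1}$ values it at $\mu c_t$, where
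$$\mu c_{t+1}<\alpha c_t\qquad\text{for all }t<\ell.$$
Only $u_0$ may belong to pairs outside the chain.

**Lemma 4.** *If $u_0$ is present and not matched outside the chain, an $\alpha$-stable matching contains exactly the odd-numbered pairs of the chain. If $u_0$ is absent or matched outside, it contains exactly the even-numbered ones.*

*Proof.* In the first case, suppose that $e_1$ is not matched. Then $u_0$ is lonely and $u_1$ has value at most $\mu c_2<\alpha c_1$, so $e_1$ blocks. Hence $e_1$ is matched, $e_2$ is not, and the argument repeats from $u_2$. In the second case, start the argument from $u_1$. $\square$

**Theorem 6.** *If $\alpha\ge\mu$, every LOCAL algorithm that finds an $\alpha$-stable matching with probability at least $2/3$ needs $\Omega(n)$ rounds, even on paths with $\Delta=2$. If $\alpha>\mu$, adding one agent to a two-sided market can decrease $\mathrm{OPT}_\alpha$ by a factor arbitrarily close to $\alpha/\mu$.*

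*Proof.* For $\alpha\ge\mu$, the choice $c_t=2\ell-t$ defines a chain. By Lemma 4, whether $u_\ell$ is matched depends on whether $e_1$ is present. Agent $u_\ell$ cannot learn this in fewer than $\ell-2$ rounds.

For $\alpha>\mu$, take $\ell$ even and $c_t=q^t$ with $1<q<\alpha/\mu$. The even pairs weigh $q$ times as much as the odd pairs. Adding $u_0$ therefore divides $\mathrm{OPT}_\alpha$ by $q$. $\square$

### 5.3 Optimization and Existence

**Theorem 7.** *Let $\alpha>\mu$.*

*(a) For some constant $\rho<1$, it is NP-hard to approximate $\mathrm{OPT}_\alpha$ within a factor $\rho$ in two-sided $K_7$-minor-free markets.*

*(b) It is NP-complete to decide whether a roommates market has an $\alpha$-stable matching.*

*Proof.* We reduce from satisfiability with a planar variable–clause incidence graph, which is NP-complete (Lichtenstein, 1982).

*Normalizing the formula.* Replace a variable with $d$ occurrences by variables $x_1,y_1,\dots,x_d,y_d$ and the clauses $(x_t\vee y_t)$ and $(\neg y_t\vee\neg x_{t+1})$, with indices modulo $d$. These clauses force all $x_t$ to be equal and $y_t=\neg x_t$. Replace the $t$-th occurrence, in the cyclic order of the planar embedding, by $x_t$ if it is positive and by $y_t$ if it is negative.

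The formula remains planar. Every clause is now all-positive or all-negative, and every variable lies in exactly one negative clause.

*The market.* There is one agent for each clause, one *literal agent* for each occurrence of a variable, and two agents $z^+$ and $z^-$. Fix a rational $a\in(0,\alpha)$. Both members of a pair of *level* $j$ value it at $a^j$.

- *Level 1.* For each variable, its negative literal agent is joined to each of its positive literal agents. In addition, each literal agent $l$ has two private agents $l'$ and $l''$, with pairs $\{l,l'\}$ and $\{l',l''\}$.
- *Level 2.* Each literal agent is joined to the agent of its clause.
- *Level 3.* Agent $z^+$ is joined to all positive clause agents, and $z^-$ to all negative ones.

For (a), fix a rational $q\in(1,\alpha/\mu)$. Make each of $z^+$ and $z^-$ the end $u_0$ of its own chain, with $\ell$ odd and $c_t=a^4q^{t-1}$.

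The graph is bipartite. One side contains the positive literal agents, the negative clause agents and $z^+$, and the pendant paths alternate between the sides. Without $z^+$ and $z^-$, the graph is a subdivision of the incidence graph together with pendant and isolated paths, so it is planar. Hence the whole graph has no $K_7$ minor.

Call an $\alpha$-stable matching *good* if it contains no level-3 pair. We claim that a good matching exists if and only if the formula is satisfiable.

In a good matching, $z^+$ and $z^-$ have value at most $a^4<\alpha a^3$. So every clause agent must cover its level-3 pair, and is therefore matched to one of its literal agents. Two opposite literal agents of the same variable cannot both be matched in this way, since their level-1 pair would block. The chosen literals are thus consistent and satisfy the formula.

Conversely, given a satisfying assignment, match each clause agent to the agent $l$ of one true literal, and match $l'$ to $l''$. Match every other literal agent $l$ to $l'$, and take the odd pairs of both chains. Every level-1 pair has a member matched at level 1. The clause agents cover all pairs of levels 2 and 3. Each even chain pair $e_t$ is covered by $u_{t-1}$. This proves the claim.

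*The gap.* Let $Z$ be the weight of the odd pairs of one chain. Its even pairs weigh at most $Z/q$. Choose $\ell$ so that all pairs outside the chains together weigh at most $\frac12(1-1/q)Z$; logarithmic length suffices.

If the formula is satisfiable, then $\mathrm{OPT}_\alpha\ge2Z$. Otherwise, by Lemma 4, every $\alpha$-stable matching uses the even pairs of at least one chain, and
$$\mathrm{OPT}_\alpha\le Z+\frac Zq+\frac12\Big(1-\frac1q\Big)Z=\frac{3+1/q}{4}\cdot2Z.$$
This proves (a).

For (b), omit the chains and anchor $z^+$ and $z^-$ with $\varepsilon=a^4$. Every $\alpha$-stable matching is then good. The same argument shows that one exists exactly when the formula is satisfiable. Membership in NP is immediate. $\square$

## 6 Conclusion and Future Work

The comparison between the switching threshold $1/\alpha$ and the asymmetry $1/\mu$ decides much of the behavior of $\alpha$-stable matchings. When the switching threshold is at least as large, roommates markets have the same efficiency guarantee as two-sided markets, and several classical obstacles disappear together. When it is smaller by any amount, each of these obstacles returns.

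We leave open the exact value of $\gamma_k$ for $k\ge3$ and $1/B<\alpha\le\mu<1$. Proposition 2 shows that the direct analogue $1/K$ of the upper curve is not always attainable. It would also be interesting to obtain the efficiency guarantee of Theorem 4 with messages of logarithmic size.
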